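# When One Needle Reveals the Rest: Sharp Worst-Case Limits for Kernel Hit Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Hit discovery seeks as many above-threshold candidates as possible from a library in which each candidate can be tested once. Rubbi et al. (2026) state that Probability-of-Hit asymptotically turns at least half of its tests into hits, given valid confidence intervals, sublinear information gain $\gamma_t$, and one candidate that clears the threshold by a margin $\varepsilon$. We determine what such assumptions can deliver in the worst case. Our setting is a fixed response of RKHS norm at most $B$, Gaussian noise, $n$ uniformly drawn candidates in $[0,1]^d$, and an isotropic kernel whose spectral density is nonincreasing and concave on a log–log scale.

For budgets proportional to $n$, the answer is decided by the series $\sum_j (j/\gamma_{2^j})^{1/d}$. If it diverges, Probability-of-Hit with batches of size at most $\sqrt n$ finds a $1-o(1)$ fraction of the hits that an oracle finds. If it converges, the improvement in hit rate over random screening that any policy can guarantee tends to zero as $B/\varepsilon$ grows. The second case includes all Matérn kernels and some kernels with polylogarithmic information gain. For the squared exponential kernel with $d\ge2$ and generic small $\varepsilon$, the minimax regret at the hardest budget is $n^{1-1/(2m)+o(1)}$, where $m$ is an explicit Poisson quantile.

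## 1. Introduction

A perturbation screen tests part of a finite library and is judged by the number of hits it recovers. A candidate just below the threshold earns nothing, and a hit cannot be collected twice. When the budget is comparable to the number of hits, the screen exhausts the strong hits and must tell weak hits from near misses. The CRISPR experiments of Rubbi et al. (2026) have such a budget: 2,000 tests on libraries of about 17,000 genes, a tenth of which are hits.

Their Theorem 4.3 states that Probability-of-Hit (PoH) finds $N/2$ hits in $N$ tests, up to a remainder. For fixed batch size and polylogarithmic information gain and confidence width, the remainder is $\tilde O(\sqrt N/\varepsilon^2)$. Their margin assumption is unusually weak. It asks for a single candidate that exceeds the threshold by $\varepsilon$, and it places no limit on how many candidates lie near the threshold.

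Whether one strong needle says anything about the weak ones depends on the kernel. Some kernels allow a response to be large in one place and exactly at the threshold throughout another region. Others forbid this. We show that the information gain detects the difference, at a scale far below the usual requirement $\gamma_t=o(t)$. For example, within one family of kernels with

$$\gamma_t\asymp(\log t)^{d+1}(\log\log t)^{qd},$$

PoH is asymptotically as good as an oracle when $q\le1$. When $q>1$ and the margin is small, no policy can guarantee much more than random screening.

**Contributions.** In the fixed-response model of Section 3, with Assumptions 1 and 2, we prove the following.

- **An exact threshold.** For budgets proportional to the library, a series test on $\gamma_t$ decides whether $N/2$ can be raised to the oracle's count or must be lowered, for small margins, to nearly that of random screening (Theorem 1).
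- **The margin belongs in the exponent.** For kernels that pass the test, the regret exponent is governed by the highest possible order of a zero of the response. It tends to one as $\varepsilon/B\to0$ (Theorem 2).
- **The exact exponent for the squared exponential kernel.** We give matching bounds for $d\ge2$ and generic margins, at the hardest budget. At every fixed budget fraction, we determine the leading behavior of the exponent as $\varepsilon/B\to0$ (Theorem 3).

## 2. Related Work

**Active search and discovery.** Garnett et al. (2012) formulated Bayesian active search, and Jiang et al. (2018) give hardness results and adaptivity gaps for it. Xu et al. (2022) and Gaucher (2020) maximize the sum of responses when each arm can be used once. Gaucher's setting is closest to ours, with uniform covariates and a proportional budget. Her analysis assumes that few arms lie near the cutoff, and her loss charges little for near misses.

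**Thresholded kernel bandits.** PoH is the "probability of being good" rule of Cai et al. (2021), which descends from Kushner (1964). Cai et al. bound the number of plays that are worse than the optimum by a fixed gap. Actions can be repeated in their model, so one good region suffices. For ordinary cumulative regret, Ma and Scarlett (2026) prove a general lower bound of order $\sqrt{t\gamma_t}$, up to logarithms. Neither objective forces a learner to resolve the sign of a nearly flat response.

**Margin conditions and quasi-analyticity.** Bounds on the volume near a decision boundary are a standard assumption in classification (Audibert and Tsybakov, 2007). Here such a bound has to be derived from the kernel. The analytic tools are classical: the Denjoy–Carleman theorem, the compactly supported functions of Ingham (1934), and sublevel estimates as in Carbery et al. (1999). Bang (1953) and Nazarov et al. (2004) give quantitative results on the zeros and small values of quasi-analytic functions. The logarithmic integral in our proofs is the one in Krein's (1945) criterion for a stationary process to be determined by its past. Our contribution is the equivalent test on information gain, its role as the exact threshold for hit discovery, and the minimax exponents.

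## 3. Setting

### 3.1 Library and Hits

The library $\mathcal G$ consists of $n$ independent uniform points of $X=[0,1]^d$, all visible to the policy. The unknown response $f$ is fixed before the library is drawn. We subtract the threshold from the response, so the hits are

$$\mathcal G^\star=\{g\in\mathcal G:f(g)>0\}.$$

The *prevalence* of $f$ is $\operatorname{vol}\{x\in X:f(x)>0\}$. It equals the expected hit rate of random screening.

### 3.2 Protocol and Objective

A policy, possibly randomized, tests $N=Tb\le n$ distinct candidates in $T$ batches of size $b$. Testing $g$ returns $f(g)$ plus independent $\mathcal N(0,\lambda)$ noise, with $\lambda>0$. If $Q$ is the tested set, the hit count is $H=|Q\cap\mathcal G^\star|$. The regret against an oracle that knows $f$ is

$$R=\min\{N,|\mathcal G^\star|\}-H=\min\{|Q\setminus\mathcal G^\star|,\ |\mathcal G^\star\setminus Q|\}.\tag{1}$$

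Our lower bounds allow $b=1$, so they apply to all batch policies with the same budget.

### 3.3 Predictive Model

The surrogate is a centered Gaussian process with kernel $k$ and reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. Before round $t$ it has posterior mean $\mu_t$ and standard deviation $\sigma_t$. Its maximum information gain is

$$\gamma_t=\max_{x_1,\dots,x_t\in X}\tfrac12\log\det\bigl(I+\lambda^{-1}[k(x_i,x_j)]_{i,j}\bigr).$$

We use the confidence bound of Abbasi-Yadkori (2012), restated as Lemma 1 of Cai et al. (2021). If $\|f\|_k\le B$, then under any policy, with probability at least $1-\delta$,

$$|f(x)-\mu_t(x)|\le\beta\sigma_t(x)\quad\text{for all }x\in X,\ t\le T,\qquad \beta=B+\sqrt{2(\gamma_N+\log(1/\delta))}.\tag{2}$$

Thus every response considered here satisfies the concentration assumption of Rubbi et al.

Constants $c,C>0$ may change from line to line. They may depend on $k,d,\lambda,B,\varepsilon$ and other fixed parameters, but not on $n,N,b$ or the unknown $f$. Unless stated otherwise, limits are taken as $n\to\infty$.

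## 4. How Much of the Haystack One Needle Reveals

### 4.1 Two Policies

In each round, **Probability-of-Hit** tests the $b$ untested candidates with the largest $\mu_t(g)/\sigma_t(g)$.

To reach the exact exponent for the squared exponential kernel with length scale $\ell$, we use a second policy. It learns the entire response from one small cell in which every candidate is a hit.

> **Algorithm 1: Patch-and-Extrapolate**
>
> Set $n_1=\lceil n^{1/4}\rceil$, $n_2=\lceil n/\log n\rceil$ and $p=\lceil4\log n/\log\log n\rceil$. Tile $X$ by a fixed number of congruent cubes, called cells, of diameter at most $\varepsilon\ell/(4B)$.
>
> 1. Test the first $n_1$ candidates in each cell, in library order. Let $U$ be the cell with the largest average observation.
> 2. Test the next $n_2$ candidates in $U$, obtaining pairs $(g_i,y_i)$.
> 3. Let $\varphi_\nu$, $\nu\in\{0,\dots,p-1\}^d$, be the tensor Legendre polynomials, orthonormal for the uniform law on $U$. Set $\hat f=\sum_\nu\hat c_\nu\varphi_\nu$, where $\hat c_\nu=n_2^{-1}\sum_i y_i\varphi_\nu(g_i)$.
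> 4. Test the remaining candidates in decreasing order of $\hat f$.
>
> Stop when the budget is spent. If some cell has fewer than $n_1+n_2$ candidates, act arbitrarily. Pad Steps 1 and 2 with arbitrary tests to fill whole batches.

### 4.2 Analysis

**Assumption 1 (Regular isotropic kernel).** We have $k(x,x')=\int_{\mathbb R^d} e^{i\omega\cdot(x-x')}S(|\omega|)\,d\omega$ with $k(x,x)=1$ and $S>0$. The function $t\mapsto\log S(e^t)$ is nonincreasing and concave.

This holds for the squared exponential kernel and all Matérn kernels.

**Assumption 2 (One margin point).** For some $0<\varepsilon\le B$, the response belongs to

$$\mathcal F=\Bigl\{f\in\mathcal H_k:\ \|f\|_k\le B,\ \max_X f\ge\varepsilon\Bigr\}.$$

**Performance metric.** With the infimum taken over sequential policies, define

$$R^*(n,N)=\inf\ \sup_{f\in\mathcal F}\mathbb E R,\qquad R^*(n)=\max_{N\le n}R^*(n,N).$$

**Information gain and flatness.** The results depend on two quantities. The first is

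$$Z(k)=\sum_{j\ge1}\Bigl(\frac{j}{\gamma_{2^j}}\Bigr)^{1/d}.$$

When $Z(k)=\infty$, every $f\in\mathcal H_k$ is smooth (Lemma A.3). Let $\operatorname{ord}_x f$ be the least order of a nonzero derivative at $x$, counting $f(x)$ as order zero. The second quantity is

$$m=m(B,\varepsilon)=\sup\{\operatorname{ord}_x f:\ f\in\mathcal F,\ x\in X\}.$$

**Theorem 1 (Threshold for hit discovery).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $Z(k)<\infty$. For all $\alpha\in(0,1)$ and $\eta>0$ there is $C_0=C_0(k,d,\alpha,\eta)$ such that the following holds whenever $B/\varepsilon\ge C_0$. For every $N\le n$ and every policy, some $f\in\mathcal F$ with prevalence in $[\alpha,\alpha+\eta]$ has*

$$\mathbb E H\le\alpha N+\eta n.$$

*(b) Suppose $Z(k)=\infty$. Then $m<\infty$, and for every budget $N=Tb\le n$, PoH satisfies*

$$\sup_{f\in\mathcal F}\mathbb E R\le n^{o(1)}\bigl(n^{1-1/(2m+1)}+b\bigr).$$

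**Remark 1 (The constant $1/2$).** Take $S(r)\propto e^{-\sqrt r}$. Then $\gamma_N$ and $\beta$ are polylogarithmic, but $Z(k)<\infty$ (Section 5). With $\alpha=0.1$, $\eta=0.01$ and $N=\lfloor n/10\rfloor$, part (a) holds every policy to $(0.2+o(1))N$ expected hits, while the oracle finds $(1-o(1))N$. The constructed responses equal $\varepsilon$ on a fixed set of positive volume, so the library contains margin hits with probability tending to one.

The bound of Rubbi et al. therefore does not follow from their two assumptions alone. Their uncertainty lemma controls candidates at least $\varepsilon$ below the threshold, and the loss here comes from closer candidates. Their proof also treats $f$ as a draw from the surrogate, which we do not assume.

**Remark 2 (Centering).** The dichotomy persists if the surrogate has a constant prior mean $\mu_0$ and the norm bound is imposed on $f-\mu_0$. The proof of (b) is unchanged, with $m$ computed in the shifted class. For (a), Lemma B.1 supplies an element of $\mathcal H_k$ equal to one on $X$, so it suffices to raise $B$ by a multiple of $|\mu_0|$.

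When $Z(k)=\infty$, the function $\varepsilon\mapsto m(B,\varepsilon)$ is integer-valued and nonincreasing. Call $\varepsilon\in(0,B)$ *generic* if it is not one of the countably many jump points.

**Theorem 2 (The margin enters the exponent).** *Let Assumptions 1 and 2 hold, with $Z(k)=\infty$. Then $m\to\infty$ as $\varepsilon/B\to0$. If $\varepsilon$ is generic and $m>d$, then for large $n$,*

$$c\,n^{1-d/(2m-2)}\le R^*(n)\le n^{1-1/(2m+1)+o(1)}.$$

Together with Theorem 1(a), this shows that no kernel satisfying Assumption 1 admits a bound $R^*(n)\le C(B,\varepsilon)\,n^{1-\theta}$ with $\theta>0$ independent of the margin. In particular, a guarantee that matches the oracle's count cannot keep a square-root remainder for all margins.

**Theorem 3 (Squared exponential kernel).** *Let $k(x,x')=e^{-|x-x'|^2/(2\ell^2)}$, let Assumption 2 hold, and put $\pi_p=\mathbb P\{\operatorname{Poisson}(d/\ell^2)\ge p\}$. Then*

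$$m=\max\{p\ge0:\ \pi_p\ge(\varepsilon/B)^2\}.$$

*If $m=0$, every candidate is a hit. If $m\ge1$, the following hold.*

*(a) For every budget, Algorithm 1 has $\sup_{\mathcal F}\mathbb E R\le n^{1-1/(2m)+o(1)}+2b$.*

*(b) If $d\ge2$ and $(\varepsilon/B)^2<\pi_m$, then $R^*(n)\ge c\,n^{1-1/(2m)}$ for large $n$. Hence*

$$R^*(n)=n^{1-1/(2m)+o(1)}.$$

*(c) Fix $d\ge1$ and $\rho\in(0,1)$, and let $L=\log(B/\varepsilon)$ be large enough. There is an integer $m_\rho$ such that, for large $n$,*

$$R^*(n,\lfloor\rho n\rfloor)\ge c\,n^{1-1/(2m_\rho-2)},$$

*even among responses of prevalence $\rho$. As $L\to\infty$, both $m$ and $m_\rho$ are asymptotic to $2L/\log L$.*

**Remark 3 (Optimality of PoH).** For this kernel, at every fixed budget fraction, the optimal regret exponent is

$$1-\Bigl(\frac14+o(1)\Bigr)\frac{\log\log(B/\varepsilon)}{\log(B/\varepsilon)}\qquad\text{as }\varepsilon/B\to0.$$

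By Theorem 1(b), PoH with $b\le\sqrt n$ attains this expression, including the constant $1/4$.

**Proof sketch.** Two-sided bounds on information gain show that $Z(k)=\infty$ exactly when $\int_1^\infty r^{-2}\log(1/S(r))\,dr=\infty$. If the integral converges, the RKHS contains compactly supported bumps. One bump supplies the margin, and the others hide hits below the noise level.

If the integral diverges, zeros have bounded order $m$, and the set $\{|f|\le\eta\}$ has volume $O(\eta^{1/m})$. As long as a hit remains untested, PoH makes few mistakes outside this set. Conversely, an undetectable perturbation of size $n^{-1/2}$ changes signs in a slab of width $n^{-1/(2m)}$ around a hyperplane on which $f$ vanishes to order $m$. Appendices A–D give the full arguments.

## 5. Examples

For $q>0$, let

$$S_q(r)\propto\exp\Bigl(-\int_0^r\frac{du}{\log^q(e^{1+q}+u)}\Bigr).$$

Assumption 1 holds because $r/\log^q(e^{1+q}+r)$ is increasing. The entries below follow from Lemmas A.1 and A.2.

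| Kernel or spectral density | Information gain $\gamma_t$ | $Z(k)$ |
|---|---|---|
| Squared exponential | $O((\log t)^{d+1})$ | infinite |
| $S\propto e^{-r}$ (a rational quadratic kernel) | $\asymp(\log t)^{d+1}$ | infinite |
| $S_q$, $q\le1$ | $\asymp(\log t)^{d+1}(\log\log t)^{qd}$ | infinite |
| $S_q$, $q>1$ | $\asymp(\log t)^{d+1}(\log\log t)^{qd}$ | finite |
| $S\propto e^{-r^a}$, $0<a<1$ | $\asymp(\log t)^{1+d/a}$ | finite |
| Matérn, any smoothness | at least a power of $t$ | finite |

Passing the test does not imply fast convergence. For the squared exponential kernel with $d=2$ and $\ell=0.2$, the Poisson variable has mean $50$, and $\pi_{50}>1/2$. Every generic $\varepsilon\le B/\sqrt2$ therefore gives $R^*(n)\ge c\,n^{0.99}$ for large $n$.

## 6. Conclusion

For regular isotropic kernels and uniform libraries, one margin point guarantees sublinear regret at all budgets and margins exactly when $Z(k)=\infty$. In that case PoH already achieves it. Otherwise no acquisition function does. The size of the margin controls the exponent of the regret, because it limits how flat the response can be at the threshold.

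## 7. Limitations and Future Work

Our results are worst-case over fixed responses and do not bound average performance under the surrogate's prior. The dimension is fixed, and the constants in the rates are not tracked, so the bounds give no numerical predictions for a particular screen. Theorem 1(a) is informative only when the budget is a constant fraction of the library.

The exact exponent remains open for general kernels, and for the squared exponential kernel when $d=1$. We also do not know whether PoH attains the exponent $1-1/(2m)$ of Algorithm 1.

## Impact Statement

This work is theoretical. It identifies when a guarantee for adaptive screening needs an additional assumption about candidates near the threshold.

## References

- Abbasi-Yadkori, Y. (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS.*
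- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* 1.
- Cai, X., Gomes, S., and Scarlett, J. (2021). Lenient regret and good-action identification in Gaussian process bandits. *ICML.*
- Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- Desautels, T., Krause, A., and Burdick, J. (2014). Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR* 15.
- Garnett, R., Krishnamurthy, Y., Xiong, X., Schneider, J., and Mann, R. (2012). Bayesian optimal active search and surveying. *ICML.*
- Gaucher, S. (2020). Finite continuum-armed bandits. arXiv:2010.12236.
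- Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
- Jiang, S., Malkomes, G., Moseley, B., and Garnett, R. (2018). Efficient nonmyopic active search with applications in drug and materials discovery. arXiv:1811.08871.
- Krein, M. G. (1945). On a problem of extrapolation of A. N. Kolmogoroff. *Dokl. Akad. Nauk SSSR* 46.
- Kushner, H. (1964). A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise. *J. Basic Eng.* 86.
- Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Nazarov, F., Sodin, M., and Volberg, A. (2004). Lower bounds for quasianalytic functions, I. *Math. Scand.* 95.
- Rubbi, A., Merchant, A., Ogden, S., Akbarnejad, A., Liò, P., Vakili, S., and Lotfollahi, M. (2026). Many needles in a haystack: Active hit discovery for perturbation experiments. arXiv:2605.10196.
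- Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.
- Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52.
- Vakili, S., Khezeli, K., and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS.*
- Xu, Z., Shim, E., Tewari, A., and Zimmerman, P. (2022). Adaptive sampling for discovery. *NeurIPS.*

## Appendix A. From Information Gain to Flatness

Write $L^2(S)$ for the $L^2$ space of the probability measure $S(|\omega|)\,d\omega$. The RKHS consists of the real functions

$$f(x)=\int e^{i\omega\cdot x}h(\omega)S(|\omega|)\,d\omega,\qquad\|f\|_k=\|h\|_{L^2(S)}.\tag{3}$$

In particular, $\sup|f|\le\|f\|_k$. Put

$$w=-\log S,\qquad\Omega_j=\sup\bigl(\{1\}\cup\{r:w(r)\le j\}\bigr).$$

The function $t\mapsto w(e^t)$ is convex, and integrability of $S$ forces its slope to exceed $d$ somewhere. Hence $S(r)\le Cr^{-d-a}$ for $r\ge1$ and some $a>0$. It follows that $\Omega_j^d\le Ce^j$ and that, for a small $\kappa>0$,

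$$\int_{|\omega|>\Omega_j}S\le e^{-\kappa j}\int_{|\omega|>1}S^{1-\kappa}\le Ce^{-\kappa j}.\tag{4}$$

Also, $\Omega_j\to\infty$ because $S>0$.

### A.1 The series test

**Lemma A.1 (Two-sided information bounds).** *For some integer $C$ and all large $j$,*

$$\gamma_{2^{5j}}\ge c\,j\,\Omega_j^d,\qquad\gamma_{2^j}\le Cj\,(\Omega_{Cj}+j)^d.$$

*Proof.* Let $h=\Omega_j/\sqrt d$. Then $S(|\omega|)\ge e^{-j}$ on $[-h,h]^d$. The lattice $X\cap(\pi/h)\mathbb Z^d$ has $q\asymp\Omega_j^d$ points, and their exponentials $e^{i\omega\cdot x}$ are orthogonal on $[-h,h]^d$. Their Gram matrix under $k$ therefore dominates $e^{-j}(2h)^dI\succeq e^{-j}I$.

Repeat each point $\lceil e^{2j}\rceil$ times. This uses at most $Ce^{3j}\le2^{5j}$ observations and gives information at least $\frac q2\log(1+e^j/\lambda)$. The first bound follows.

For the second bound we use a finite-rank approximation, in the manner of Vakili et al. (2021). Let $J=Cj$ and $p=\lceil e^2\sqrt d\,\Omega_J\rceil+j$. Approximate the feature $e^{i\omega\cdot x}\in L^2(S)$ by

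$$\mathbf 1\{|\omega|\le\Omega_J\}\sum_{s<p}\frac{(i\omega\cdot x)^s}{s!}.$$

These functions lie in a space of dimension at most $p^d$. For $x\in X$ and $|\omega|\le\Omega_J$, the error is at most $(\sqrt d\,\Omega_J)^p/p!\le e^{-p}$. By (4), the squared $L^2(S)$ error is at most $2^{-j}$ when $C$ is large.

For any $2^j$ points, the Gram eigenvalues after the largest $p^d$ therefore sum to at most one. Every eigenvalue is at most $2^j$. Thus $2\gamma_{2^j}\le p^d\log(1+2^j/\lambda)+1/\lambda$. ∎

**Lemma A.2 (Equivalent tests).** *The quantities $Z(k)$, $\sum_j1/\Omega_j$ and $\int_1^\infty w(r)r^{-2}dr$ are all finite or all infinite.*

*Proof.* For large $j$ and $5j\le i<5j+5$, Lemma A.1 gives $(i/\gamma_{2^i})^{1/d}\le C/\Omega_j$. So $\sum_j1/\Omega_j<\infty$ implies $Z(k)<\infty$.

The same lemma gives $(j/\gamma_{2^j})^{1/d}\ge c\min\{1/\Omega_{Cj},1/j\}$. Suppose $\sum_j1/\Omega_j=\infty$. Monotonicity and Cauchy condensation give $\sum_i2^i/\Omega_{C2^i}=\infty$, hence $\sum_i\min\{2^i/\Omega_{C2^i},1\}=\infty$. Applying condensation again gives $Z(k)=\infty$.

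Finally, for $r>1$ we have $r>\Omega_j$ exactly when $w(r)>j$. Therefore

$$\sum_{j\ge1}\frac1{\Omega_j}=\int_1^\infty\frac{\#\{j\ge1:j<w(r)\}}{r^2}\,dr.$$

The numerator differs from $w(r)$ by a bounded amount. ∎

### A.2 Kernels that pass the test

**Lemma A.3 (Bounded flatness).** *Suppose $Z(k)=\infty$. Then $\gamma_t=t^{o(1)}$. All elements of $\mathcal H_k$ are smooth, and derivatives of each order are uniformly bounded over $\mathcal F$. The class $\mathcal F$ is compact under locally uniform convergence of all derivatives, and $m<\infty$.*

*Proof.* Let $v(r)=rw'(r)$, using the right derivative. This function is nonnegative and nondecreasing. By Fubini's theorem and Lemma A.2,

$$\int_1^\infty v(r)r^{-2}dr=\int_1^\infty(w(r)-w(1))r^{-2}dr=\infty.$$

So $v\to\infty$, and $S$ decays faster than every power. Thus $\Omega_j=e^{o(j)}$, and Lemma A.1 gives $\gamma_t=t^{o(1)}$.

For $p\ge0$, define

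$$M_p=\max_{r\ge1}r^{p+(d+1)/2}S(r)^{1/2},\qquad r_p=\inf\{r\ge1:v(r)>2p+d+1\}.$$

The sequence $M_p$ is nondecreasing and log-convex. The maximum is attained at $r_p$, so $M_{p-1}/M_p\ge1/r_p$. Moreover,

$$\sum_{p\ge1}\frac1{r_p}=\int_1^\infty\frac{\#\{p\ge1:2p+d+1<v(r)\}}{r^2}\,dr=\infty.$$

We also have $\int|\omega|^{2p}S\le1+M_p^2\int_{|\omega|>1}|\omega|^{-d-1}d\omega$. By (3) and Cauchy–Schwarz, every $f\in\mathcal H_k$ is smooth, and for unit vectors $u_1,\dots,u_p$,

$$\sup|\partial_{u_1}\cdots\partial_{u_p}f|\le C\|f\|_kM_p,\tag{5}$$

with $C$ independent of $p$.

The Denjoy–Carleman theorem (Rudin, 1987, Theorem 19.11) applies to log-convex sequences with $\sum M_{p-1}/M_p=\infty$. It says that a smooth function $h$ on $\mathbb R$ with $\sup|h^{(p)}|\le CM_p$ and $h^{(p)}(0)=0$ for all $p\ge0$ is identically zero. Applying it on all lines through a point shows that no nonzero $f\in\mathcal H_k$ has a zero of infinite order.

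Every sequence in $\mathcal F$ has a weakly convergent, hence pointwise convergent, subsequence. By (5) and Arzelà–Ascoli, all derivatives converge locally uniformly along it, and the limit lies in $\mathcal F$. If $m$ were infinite, compactness of $\mathcal F\times X$ would produce an $f\in\mathcal F$ with a zero of infinite order. This is impossible, since $\max_Xf\ge\varepsilon$. ∎

If $m=0$, every $f\in\mathcal F$ is positive on $X$, and the regret is zero. We assume $m\ge1$ from now on.

**Lemma A.4 (Few near misses).** *If $Z(k)=\infty$, then for all $f\in\mathcal F$ and $\eta>0$,*

$$\operatorname{vol}\{x\in X:|f(x)|\le\eta\}\le C\eta^{1/m}.$$

*Proof.* The function $(f,x)\mapsto\max_{0\le p\le m,\,|u|=1}|\partial_u^pf(x)|$ is continuous and positive on the compact set $\mathcal F\times X$. It is therefore at least some $2c_1>0$. By (5), we can cover $X$ by finitely many fixed closed balls with the following property. For each $f\in\mathcal F$ and each ball, there are $p\le m$ and a unit vector $u$ such that $|\partial_u^pf|\ge c_1$ throughout the ball.

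It suffices to treat $\eta<\min\{c_1,1\}$. A ball with $p=0$ then contributes nothing. Otherwise, restrict $f$ to a chord in direction $u$, and suppose that $\{|f|\le\eta\}$ has length $l>0$ on this chord. That set contains $p+1$ points with mutual distances at least $l/(2p)$.

The divided difference of $f$ at these points has absolute value at least $c_1/p!$, by the mean value theorem for divided differences. Its explicit formula bounds it above by $(p+1)\eta(2p/l)^p$. Hence $l\le C\eta^{1/p}\le C\eta^{1/m}$. Integrate over parallel chords and sum over the balls. ∎

## Appendix B. Proof of Theorem 1

We use a standard testing bound. If two responses differ by at most $a$ on $X$, then for any library and policy the transcript laws have relative entropy at most $Na^2/(2\lambda)$. By Pinsker's inequality,

$$\mathrm{TV}\le\tfrac a2\sqrt{n/\lambda}.\tag{6}$$

### B.1 The convergent case

**Lemma B.1 (Plateaus).** *Suppose $Z(k)<\infty$. For every bounded box $U$ and every $s>0$, there is $\chi\in\mathcal H_k$ with $0\le\chi\le1$ such that $\chi(x)=1$ if $x+[-s,s]^d\subseteq U$, and $\chi(x)=0$ if $x\notin U+[-s,s]^d$.*

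*Proof.* We use Ingham's infinite convolution. Let $a_j=e\sqrt d/\Omega_j$. By Lemma A.2, we can choose $j_0$ with $\sum_{j\ge j_0}a_j\le s$. Let $\psi$ be the law of $\sum_{j\ge j_0}a_jV_j$, where the $V_j$ are independent and uniform on $[-1,1]^d$. Then

$$\hat\psi(\omega)=\prod_{j\ge j_0}\prod_{i=1}^d\frac{\sin(a_j\omega_i)}{a_j\omega_i}.$$

Each $j$ with $\Omega_j<|\omega|$ contributes a factor of modulus at most $1/e$. For $|\omega|>1$ there are at least $w(|\omega|)-j_0$ such indices, so $|\hat\psi(\omega)|\le e^{j_0}S(|\omega|)$. For $|\omega|\le1$ we have $|\hat\psi(\omega)|\le S(|\omega|)/S(1)$.

Thus $\psi$ has a continuous density supported in $[-s,s]^d$. The function $\chi=\mathbf 1_U*\psi$ has the required values. Since $|\hat\chi|\le CS$, it lies in $\mathcal H_k$ by (3). ∎

**Step 1: The responses.** Choose an integer $J\ge\max\{6/\eta,\,2/(1-\alpha)\}$ and cut $X$ into $J$ equal parallel slabs. Lemma B.1 gives functions $\chi_1,\dots,\chi_J$ that are translates of one another. On $X$, the function $\chi_i$ vanishes outside slab $i$ and equals one on at least a $1-1/J$ fraction of that slab. Set $C_0=2\|\chi_1\|_k$.

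Let $q=\lceil\alpha J\rceil\le J-1$ and $a=\min\{\varepsilon,\sqrt{\lambda/n}\}/J$. For each $q$-element set $I\subseteq\{1,\dots,J-1\}$, define

$$f_I=\varepsilon\chi_J+a\sum_{i\in I}\chi_i-a\sum_{i<J,\ i\notin I}\chi_i.$$

Then $\|f_I\|_k\le C_0\varepsilon\le B$ and $\max_Xf_I=\varepsilon$, so $f_I\in\mathcal F$. Its prevalence is at least $(q+1)(1-1/J)/J\ge\alpha$ and at most $(q+1)/J\le\alpha+\eta$.

**Step 2: Averaging.** Run the policy on the reference response $\varepsilon\chi_J$, and draw $I$ uniformly and independently. A tested point outside slab $J$ is a hit of $f_I$ with probability at most $q/(J-1)\le\alpha+4/J$. Slab $J$ contains $n/J$ candidates in expectation.

By (6), running the policy on $f_I$ instead changes the expected number of tested hits of $f_I$ by at most $N/(2J)$. Averaged over $I$, we obtain $\mathbb EH\le\alpha N+6n/J\le\alpha N+\eta n$. Some $I$ satisfies this bound, which proves part (a). ∎

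### B.2 The divergent case

The next lemma combines determinant doubling (Abbasi-Yadkori et al., 2011) with the batch variance comparison of Desautels et al. (2014).

**Lemma B.2 (Few uncertain tests).** *For every $s>0$, at most $3b\gamma_n+C\gamma_n/s^2$ tested candidates have $\sigma_t(g)>s$ in the round in which they are selected.*

*Proof.* Order the tests arbitrarily within each batch. Let $s_i$ be the posterior standard deviation at the $i$th tested point, given all $i-1$ earlier tests. The determinant chain rule gives $\sum_i\log(1+s_i^2/\lambda)\le2\gamma_n$. Since $s_i\le1$, it follows that $\sum_is_i^2\le2\gamma_n/\log(1+1/\lambda)$.

Call a round *heavy* if the product of $1+s_i^2/\lambda$ over its tests exceeds two. There are at most $3\gamma_n$ heavy rounds.

By the Gaussian update formula and Cauchy–Schwarz, test $i$ divides the posterior variance at any point by at most $1+s_i^2/\lambda$. In a round that is not heavy, test $i$ at $g$ therefore has $\sigma_t(g)^2\le2s_i^2$. Such rounds contain at most $2\sum_is_i^2/s^2$ tests with $\sigma_t(g)>s$. ∎

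**Completing the proof.** Work on the event (2), with $\delta=1/n$. If every hit is tested, then $R=0$. Otherwise some hit $g^\star$ is available in every round, and (2) gives $\mu_t(g^\star)/\sigma_t(g^\star)\ge-\beta$.

Every candidate $g$ selected by PoH has a score at least as large. A second use of (2) gives

$$f(g)\ge-2\beta\sigma_t(g).$$

For any $\eta>0$, a tested non-hit therefore satisfies $|f(g)|\le\eta$ or $\sigma_t(g)>\eta/(2\beta)$. By (1) and Lemmas A.4 and B.2,

$$\mathbb ER\le1+Cn\eta^{1/m}+C\beta^2\gamma_n\eta^{-2}+3b\gamma_n.$$

Take $\eta=n^{-m/(2m+1)}$. By Lemma A.3, both $\beta$ and $\gamma_n$ are at most $n^{o(1)}$. This proves part (b). ∎

## Appendix C. Proof of Theorem 2

### C.1 A two-point bound

**Lemma C.1 (Exchanging hits).** *Let $f_+,f_-\in\mathcal F$, possibly depending on $n$, satisfy $\sup_X|f_+-f_-|\le\sqrt{\lambda/n}$. Suppose that each of $\{f_+>0\ge f_-\}$ and $\{f_->0\ge f_+\}$ has volume at least $v_n\ge c_0n^{-1/2}$ in $X$. Then $R^*(n)\ge cnv_n$ for large $n$.*

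*If also $v_n\sqrt n\to\infty$ and $f_+$ has prevalence $\rho$, then $R^*(n,\lfloor\rho n\rfloor)\ge cnv_n$ for large $n$. Both bounds use only the responses $f_\pm$.*

*Proof.* Let $G_\pm$ be the two hit sets. For a tested set $Q$ of size $N$, let $R_\pm$ be the two regrets, and put $D=\bigl||G_+|-N\bigr|$. By (1), both $|Q\setminus G_+|$ and $|G_+\setminus Q|$ are at most $R_++D$. Also,

$$|Q\setminus G_-|\ge|G_+\setminus G_-|-|G_+\setminus Q|,\qquad|G_-\setminus Q|\ge|G_-\setminus G_+|-|Q\setminus G_+|.$$

Therefore

$$R_++R_-\ge\min\{|G_+\setminus G_-|,\ |G_-\setminus G_+|\}-D.$$

Let $E$ be the event, determined by the library, that this minimum is at least $nv_n/2$ and that $D\le nv_n/4$. For each library, (6) bounds the total variation distance between the two transcript laws by $1/2$. Hence

$$\mathbb E_+R_++\mathbb E_-R_-\ge\mathbb P(E)\,nv_n/8.$$

The first condition in $E$ has probability tending to one, because $nv_n\to\infty$. By Chebyshev's inequality, $|G_+|$ is within $\sqrt n$ of its mean with probability at least $3/4$. Its possible values in this range are covered by a bounded number of intervals of radius $nv_n/4$ with centers in $\{1,\dots,n\}$. Taking $N$ to be the center of the most likely interval gives $\mathbb P(E)\ge c$.

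If $v_n\sqrt n\to\infty$, Chebyshev's inequality gives $\mathbb P(E)\to1$ for $N=\lfloor\rho n\rfloor$. ∎

### C.2 Completing the proof

Since $S>0$, the kernel is strictly positive definite, so the restrictions of $\mathcal H_k$ to $X$ form an infinite-dimensional space. Vanishing to a prescribed order at an interior point imposes finitely many linear conditions. Some function that is nonzero on $X$ satisfies them. After rescaling and possibly changing its sign, this function lies in $\mathcal F$ for all small $\varepsilon/B$. Thus $m\to\infty$.

The upper bound is Theorem 1(b) with $b=1$.

For the lower bound, genericity gives $\varepsilon'>\varepsilon$ with $m(B,\varepsilon')=m$. Slightly shrinking a function that attains this order gives $f_0$ with $\|f_0\|_k<B$, $\max_Xf_0>\varepsilon$, and a zero of order $m$ at some $x_0\in X$.

Let $U\subseteq X$ be a cube of side $r$ containing $x_0$, with center $z$. By Taylor's theorem, $|f_0|\le Cr^m$ on $U$. Define

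$$h(x)=\int\omega_1\sin(\omega\cdot(x-z))\,S(|\omega|)\,d\omega,\qquad\zeta=\int\omega_1^2S(|\omega|)\,d\omega>0.$$

By (3), $\|h\|_k^2=\zeta$. Isotropy and finiteness of the fourth moment give $h(x)=\zeta(x_1-z_1)+O(|x-z|^3)$.

Set $f_\pm=f_0\pm ah$, where $a=\sqrt{\lambda/n}/(2\|h\|_k)$. Both functions lie in $\mathcal F$ for large $n$, and they differ by at most $\sqrt{\lambda/n}$.

For small $r$, we have $h\ge\zeta r/8$ on the quarter of $U$ where $x_1-z_1\ge r/4$, and $h\le-\zeta r/8$ on the opposite quarter. Choose $r=c_1a^{1/(m-1)}$, with $c_1$ so small that $Cr^m<a\zeta r/8$. Then $f_+>0>f_-$ on the first quarter and $f_->0>f_+$ on the second. Since $m>d$, Lemma C.1 applies with $v_n=r^d/4\asymp n^{-d/(2m-2)}$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The Poisson formula

For every center $z$, the functions

$$e_\nu(x)=\frac{((x-z)/\ell)^\nu}{\sqrt{\nu!}}\,e^{-|x-z|^2/(2\ell^2)},\qquad\nu\in\mathbb N_0^d,$$

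form an orthonormal basis of $\mathcal H_k$ (Steinwart et al., 2006). A function vanishes to order at least $p$ at $z$ exactly when its coefficients with $|\nu|<p$ vanish. By Cauchy–Schwarz and the multinomial theorem, the largest squared value at $z'$ of such a function with unit norm is

$$\sum_{|\nu|\ge p}e_\nu(z')^2=\mathbb P\{\operatorname{Poisson}(|z'-z|^2/\ell^2)\ge p\}.\tag{7}$$

It is attained by a multiple of

$$e^{-|x-z|^2/(2\ell^2)}\sum_{j\ge p}\frac1{j!}\Bigl(\frac{(z'-z)\cdot(x-z)}{\ell^2}\Bigr)^j.\tag{8}$$

The probability in (7) is nondecreasing in $|z'-z|$, whose maximum over $X$ is $\sqrt d$. This proves the formula for $m$.

### D.2 The upper bound

The idea of extrapolating an analytic function with polynomials of slowly growing degree is standard; see Demanet and Townsend (2019). Extend the library to an infinite independent sequence, with noise attached to each point in advance. Within each fixed cell, the successive points are then independent and uniform.

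**Step 1: The chosen cell contains only hits.** By (3), every $f\in\mathcal F$ is $(B/\ell)$-Lipschitz, so it varies by at most $\varepsilon/4$ on a cell. Some cell therefore has mean response at least $3\varepsilon/4$.

With probability $1-O(1/n)$, every cell contains at least $n_1+n_2$ candidates, and every average in Step 1 is within $\varepsilon/8$ of its mean. On this event the mean response on $U$ is at least $\varepsilon/2$, so $f\ge\varepsilon/4$ throughout $U$.

**Step 2: Extrapolation.** Fix any cell and consider the estimator built from it. The standard Legendre polynomials satisfy $|P_j(t)|\le(2\max\{1,|t|\})^j$ for real $t$. Hence

$$\Lambda:=\sum_\nu\sup_X\varphi_\nu^2\le p^dC^p=n^{o(1)}.$$

Gaussian moments and (3) give $\sup|\partial_u^pf|\le B\ell^{-p}\sqrt{2^pp!}$ for unit $u$. The Taylor polynomial $P$ of $f$ at the origin, of total degree less than $p$, thus satisfies

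$$\sup_X|f-P|\le B(\sqrt{2d}/\ell)^p/\sqrt{p!}=n^{-2+o(1)}.$$

The function $\mathbb E\hat f$ is the orthogonal projection of $f$ onto the span of the $\varphi_\nu$, and this projection fixes $P$. Since $\sup_X|\varphi_\nu|\ge1$, we obtain

$$\sup_X|\mathbb E\hat f-f|\le(1+\Lambda)\sup_X|f-P|.$$

After centering, each $y_i\varphi_\nu(g_i)$ is sub-Gaussian with variance proxy $(B^2+\lambda)\sup_X\varphi_\nu^2$. Take a union bound over all coefficients and all cells. With probability $1-O(1/n)$, every coefficient satisfies

$$|\hat c_\nu-\mathbb E\hat c_\nu|\le C\sup_X|\varphi_\nu|\sqrt{\log n/n_2}.$$

Whichever cell is selected, it follows that $\sup_X|\hat f-f|\le\Delta_n$ for a deterministic $\Delta_n=n^{-1/2+o(1)}$.

**Step 3: Counting non-hits.** Work on both events above, and suppose that some hit is never tested; otherwise $R=0$. That hit has $\hat f>-\Delta_n$. Every candidate chosen in Step 4 of the algorithm therefore has $f>-2\Delta_n$.

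Step 1 of the algorithm tests $O(n_1)$ candidates, Step 2 tests only hits, and padding adds at most $2b$ tests. These bounds remain valid if the budget ends early. By Lemma A.4,

$$\mathbb ER\le C+Cn_1+2b+Cn\Delta_n^{1/m}\le n^{1-1/(2m)+o(1)}+2b.$$

This proves part (a).

### D.3 The matching lower bound

Since $(\varepsilon/B)^2<\pi_m$, there are interior points $z\ne z'$ for which (7), with $p=m$, exceeds $(\varepsilon/B)^2$. A multiple $f_0$ of (8) then has $\|f_0\|_k<B$ and $f_0(z')>\varepsilon$. This function vanishes on a whole hyperplane. With $u=(z'-z)/|z'-z|$,

$$|f_0(x)|\le C|u\cdot(x-z)|^m\qquad(x\in X).$$

As $d\ge2$, there is a unit vector $u'\perp u$. Let

$$h(x)=u'\cdot(x-z)\,e^{-|x-z|^2/(2\ell^2)},\qquad f_\pm=f_0\pm ah,\qquad a=\frac{\sqrt{\lambda/n}}{2\|h\|_k}.$$

Both responses lie in $\mathcal F$ for large $n$. Fix a ball in $X$ with center $z$ and radius $r$, and consider its two subsets on which

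$$|u\cdot(x-z)|\le c_1a^{1/m},\qquad\pm u'\cdot(x-z)\ge r/2.$$

For small fixed $c_1$, we have $a|h|>|f_0|$ on both sets, and $h$ has opposite signs on them. Each has volume at least $cn^{-1/(2m)}$. Lemma C.1 proves part (b).

### D.4 A prescribed budget fraction

Let $z=(\rho,0,\dots,0)$, $s(x)=(\rho-x_1)/\ell$ and $E(x)=e^{-|x-z|^2/(2\ell^2)}$. Let $p=m_\rho$ be the largest odd integer with

$$\frac B2\,\frac{(\rho/\ell)^p}{\sqrt{p!}}\,e^{-\rho^2/(2\ell^2)}>\varepsilon.$$

For large $L$, this integer exists and is at least three. Define

$$f_+=\frac{B}{2\sqrt{p!}}\,s^pE,\qquad f_-=f_+-\sqrt{\lambda/n}\;sE.$$

We have $\|f_+\|_k=B/2$, $f_+(0)>\varepsilon$ and $\|sE\|_k=1$. Both responses therefore lie in $\mathcal F$ for large $n$, and they differ by at most $\sqrt{\lambda/n}$.

The hit region of $f_+$ is $\{x_1<\rho\}$. The two responses have opposite signs exactly where

$$0<|s|<\Bigl(\frac{2\sqrt{p!}}{B}\sqrt{\lambda/n}\Bigr)^{1/(p-1)}.$$

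For large $n$, this set consists of two slabs of equal volume, of order $n^{-1/(2p-2)}$, one on each side of $x_1=\rho$. Both responses thus have prevalence $\rho$, and the second part of Lemma C.1 gives the stated bound.

Finally, let $L\to\infty$. Stirling's formula gives $\frac12m_\rho\log m_\rho\sim L$. It also gives $\log(1/\pi_p)\sim p\log p$ as $p\to\infty$, so $m\log m\sim2L$. Hence both $m_\rho$ and $m$ are asymptotic to $2L/\log L$, which proves part (c). ∎
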